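# Error Bounds and Differentiability of Lipschitz Functions in Weak Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let β be a bornology on a Banach space X, and suppose that every continuous convex function on X is β-differentiable on a residual set. We prove that every real Lipschitz function on X is then β-differentiable on a dense set, with a mean value estimate, and that the canonical β-subdifferential satisfies the fuzzy sum rule with a convex Lipschitz summand. Error bounds, an implicit multifunction theorem for inequalities and a weak\* fuzzy sum rule follow. No smooth norm or bump function is assumed. In particular, Preiss's Gâteaux differentiability theorem holds in every weak Asplund space.

**Key words:** weak Asplund space, bornology, Dini–Hadamard subdifferential, error bound, Lipschitz function.

## 1. Introduction

Consider a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a real Banach space and the solution set $S$ of the inequality $f(x)\le0$. A standard way to obtain the error bound

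$$d(x,S)\le m^{-1}[f(x)]_+ \tag{1}$$

is to check that all subgradients of $f$ outside $S$ have norm at least $m$. Ngai and Théra [13] showed that this test, and an implicit multifunction theorem based on it, are valid for every *presubdifferential*, that is, whenever a fuzzy sum rule with a convex Lipschitz summand is available. The question is then in which spaces the small, directly computable subdifferentials have this property.

Two answers are classical. One assumes a β-smooth norm or Lipschitz bump function, so that a smooth variational principle applies [1–3]. The other, due to Fabian [4], concerns the Fréchet subdifferential and assumes only that $X$ is Asplund. Preiss's theorem [16] has the same two forms: Lipschitz functions are densely Fréchet differentiable on Asplund spaces, and densely Gâteaux differentiable on spaces with a Gâteaux smooth norm.

In the Fréchet case, therefore, generic differentiability of *convex* functions is enough. The proofs use separable reduction, which has no known counterpart for Gâteaux derivatives. Weaker forms of differentiability have been obtained for particular classes of weak Asplund spaces [6]. To our knowledge, however, it was not known whether a Lipschitz function on an arbitrary weak Asplund space has even one Gâteaux subgradient. Under additional set-theoretic assumptions, there are weak Asplund spaces to which neither classical approach applies (see [5, 9]).

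We show that the hypothesis on convex functions is enough for every bornology. If continuous convex functions on $X$ are generically β-differentiable, then:

- the canonical β-subdifferential is a presubdifferential on $X$ (Theorem 4.1);
- real Lipschitz functions on $X$ are densely β-differentiable and satisfy a mean value estimate (Theorem 5.1).

For the Fréchet bornology these statements are due to Fabian and Preiss. For the Gâteaux bornology they apply to all weak Asplund spaces.

Both rest on a selection theorem in $X^*$. In the Gâteaux case it is a form of the weak Stegall property, which has served as a sufficient condition for the differentiability of convex functions [12]. Here we deduce it from generic differentiability.

Notation and a lemma on support functions are collected in Section 2. The selection theorem is proved in Section 3. Section 4 treats sum rules, error bounds and implicit multifunctions, and the last section treats Lipschitz functions.

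## 2. Preliminaries

The closed unit balls of $X$ and $X^*$ are $B_X$ and $B_{X^*}$. A *bornology* β is an upward directed family of bounded symmetric sets that covers $X$ and is stable under positive multiples. We write $\tau_\beta$ for the topology on $X^*$ of uniform convergence on members of β. A function is *β-differentiable* at $x$ if it has a Gâteaux derivative there and its difference quotients converge uniformly on each $B\in\beta$.

We call $X$ a **β-Asplund space** if every continuous convex function on $X$ is β-differentiable on a residual set. The Fréchet bornology gives the Asplund spaces, and the Gâteaux bornology gives the weak Asplund spaces. Spaces with a Lipschitz β-smooth bump are β-Asplund [10].

Let $f(x)$ be finite. We write $x^*\in\partial_\beta f(x)$ if, for every $B\in\beta$ and $\varepsilon>0$, there is $\delta>0$ such that

$$f(x+tv)\ge f(x)+t(\langle x^*,v\rangle-\varepsilon)\qquad(0<t<\delta,\ v\in B+\delta B_X).$$

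For the Gâteaux bornology this is the Dini–Hadamard subdifferential, and for the Fréchet bornology it is the Fréchet subdifferential. It contains the viscosity β-subdifferential used in [13]. We make no claim about the latter.

A *presubdifferential* is an operator $\partial$ that is local, agrees with the convex subdifferential on convex functions, and satisfies the following condition.

**(C)** Let $f$ be lower semicontinuous and $g$ convex and Lipschitz, and let $f+g$ have a finite local minimum at $x_0$. For every $\varepsilon>0$ there are $x_1,x_2\in x_0+\varepsilon B_X$, $x_1^*\in\partial f(x_1)$ and $x_2^*\in\partial g(x_2)$ with $|f(x_1)-f(x_0)|<\varepsilon$ and $\|x_1^*+x_2^*\|<\varepsilon$.

For $\partial_\beta$, only (C) needs proof.

For a nonempty bounded $A\subset X^*$, put

$$\sigma_A(x)=\sup_{z\in A}\langle z,x\rangle,\qquad \iota_A(x)=\inf_{z\in A}\langle z,x\rangle,\qquad \operatorname{osc}_A=\sigma_A-\iota_A .$$

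A *slice* of $A$ is a set $S(A,x,\delta)=\{z\in A:\langle z,x\rangle>\sigma_A(x)-\delta\}$ with $\delta>0$. A sequence $(A_n)$ **shrinks** if $\sup_{v\in B}\operatorname{osc}_{A_n}(v)\to0$ for every $B\in\beta$. Compactness and closed convex hulls in $X^*$ refer to the weak\* topology.

We use Ekeland's principle and the Brøndsted–Rockafellar theorem (see [15]). The latter says that if $z$ is an $\eta$-subgradient of a proper lower semicontinuous convex function at $x$, and $\delta>0$, then $z$ lies within $\delta$ of a subgradient at some point of $x+(\eta/\delta)B_X$.

Let $X$ be β-Asplund and let $K\subset X^*$ be nonempty, compact and convex. For a nonempty open $V\subset X$, set

$$D_K(V)=\overline{\operatorname{co}}\bigcup_{x\in V}\partial\sigma_K(x).$$

Then $D_K(V)\subset K=D_K(X)$. Fix decreasing dense open sets $O_{K,n}$ such that $\sigma_K$ is β-differentiable on their intersection. An *$n$-refinement* of $V$, relative to $K$, is a nonempty open set $V'$ with $\overline{V'}\subset V\cap O_{K,n}$ and $\operatorname{diam}V'\le2^{-n}$.

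**LEMMA 2.1.**

(i) *For each $n$, every slice of $D_K(V)$ contains $D_K(V')$ for some $n$-refinement $V'$ of $V$.*

(ii) *For each $\delta>0$, the set $D_K(V)+\delta B_{X^*}$ contains a slice of $K$.*

(iii) *If $V_{n+1}$ is an $n$-refinement of $V_n$ for all large $n$, then $(D_K(V_n))$ shrinks.*

*Proof.* (i) A slice $\{z\in D_K(V):\langle z,y\rangle>a\}$ contains some $z\in\partial\sigma_K(x)$ with $x\in V$. Take $t>0$ with $x+ty\in V$. By monotonicity, every $z'\in\partial\sigma_K(x')$ satisfies

$$\langle z',y\rangle\ge\langle z,y\rangle-t^{-1}\|x'-x-ty\|\operatorname{diam}K .$$

So any $n$-refinement of a small enough ball around $x+ty$ will do.

(ii) For $x\in V$, the elements of $S(K,x,\eta)$ are $\eta$-subgradients of $\sigma_K$ at $x$. Apply the Brøndsted–Rockafellar theorem with $\eta$ small.

(iii) For large $n$ the sets $V_n$ have a common point $x$, and $\sigma_K$ is β-differentiable there. Every $z\in D_K(V_n)$ satisfies $\langle z,x\rangle\ge\sigma_K(x)-\operatorname{diam}K\operatorname{diam}V_n$. Hence, for $t>0$,

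$$t\operatorname{osc}_{D_K(V_n)}(v)\le\sigma_K(x+tv)+\sigma_K(x-tv)-2\sigma_K(x)+2\operatorname{diam}K\operatorname{diam}V_n .$$

Take the supremum over $v\in B$, divide by $t$, and let $n\to\infty$ and then $t\downarrow0$. □

## 3. A Selection Theorem in the Dual Space

A *tree* has a root and levels $0,1,2,\dots$, and each node has a nonempty set of children, of any cardinality. A *branch* is an infinite path from the root. A *nested family* assigns a nonempty compact convex set $K_\nu\subset X^*$ to each node $\nu$, with $K_\mu\subset K_\nu$ whenever $\mu$ is a descendant of $\nu$.

**THEOREM 3.1.** *Let $X$ be β-Asplund and let $(K_\nu)$ be a nested family such that*

**(S)** *every slice of every $K_\nu$ contains $K_\mu$ for some proper descendant $\mu$ of $\nu$.*

*Then $(K_\nu)$ shrinks along some branch.*

We shall build one convex function whose generic point $x$ selects a branch. Differentiability at $x$ controls the sets along that branch only if their oscillation at $x$ tends to zero. To secure this, we interleave steps down the given tree with refinements as in Lemma 2.1. The next lemma lets a small perturbation of $x$ select a refinement. The one after it lets such a perturbation decide which kind of step is taken.

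The first proof uses a transfinite perturbation of the kind found in [7, 14].

**LEMMA 3.1.** *Let $X$ be infinite-dimensional, let $C\subset B_{X^*}$ be nonempty, compact and convex, and let $0<\eta<1$. Let $\mathcal D$ be a family of nonempty subsets of $C$ such that every slice of $C$ contains a member of $\mathcal D$. Then there are $A_i\in\mathcal D$, $p_i\in\eta B_{X^*}$ and $y_i\in B_X$ $(i\in I)$ such that:*

(i) *for each $x$ there is $i$ with $\sigma_{A_i+p_i}(x)\ge\sigma_C(x)-\eta\|x\|$;*

(ii) *$\iota_{A_i+p_i}(y_i)\ge\sigma_{A_j+p_j}(y_i)+\eta^2/512$ whenever $i\ne j$.*

*Proof.* Put $\gamma=\eta/8$. Let $\lambda$ be the density character of $X$, and let $(x_i)_{i<\lambda}$ be dense in the unit sphere. Choose $w_i$ recursively so that

$$\|w_i-x_i\|\le\gamma,\qquad d(w_i,Y_i)\ge\gamma/2,\qquad\text{where } Y_i=\overline{\operatorname{span}}\{w_j:j<i\}.$$

This is possible because $Y_i\ne X$: if $\|u\|=1$ and $d(u,Y_i)\ge1/2$, one of the points $x_i\pm\gamma u$ works. Next choose $p_i\in Y_i^\perp$ with $\|p_i\|=\gamma$ and $\langle p_i,w_i\rangle\ge\gamma^2/2$, and choose $A_i\in\mathcal D$ inside $S(C,w_i,\gamma^2/4)$.

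Define $I$ recursively by putting $i\in I$ if and only if

$$\sigma_{A_j}(w_i)\le\sigma_C(w_i)-3\gamma\quad\text{for all } j\in I \text{ with } j<i .$$

Let $i,j\in I$ be distinct. We have $\iota_{A_i+p_i}(w_i)\ge\sigma_C(w_i)+\gamma^2/4$. We also have $\sigma_{A_j+p_j}(w_i)\le\sigma_C(w_i)$. For $j>i$ this holds because $\langle p_j,w_i\rangle=0$, and for $j<i$ it follows from the definition of $I$ and $\|w_i\|\le2$. This gives (ii) with $y_i=w_i/2$.

Given a unit vector $x$, take $i<\lambda$ with $\|w_i-x\|<2\gamma$. Whether or not $i\in I$, some $j\in I$ satisfies $\sigma_{A_j}(w_i)>\sigma_C(w_i)-3\gamma$. Then $\sigma_{A_j+p_j}(x)\ge\sigma_C(x)-8\gamma$, which is (i). □

Let $\mathbb N=\{0,1,\dots\}$. For a finite word $c$ in $\mathbb N$, we write $|c|$ for its length, $cm$ for its extension by the symbol $m$, and $c\prec a$ if $a\in\mathbb N^{\mathbb N}$ begins with $c$. The second half of the next proof is Stegall's construction [17].

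**LEMMA 3.2.** *Let $X$ be β-Asplund, and suppose that all slices of some nonempty compact convex $K\subset X^*$ have norm diameter at least $\rho>0$. Then there are a bounded map $r:\mathbb N^{\mathbb N}\to X^*$ and vectors $u_c\in B_X$ such that, with $R_c=\{r(a):c\prec a\}$:*

(i) *$(R_{a|n})_n$ shrinks for every $a$, and $(R_{cm})_m$ shrinks for every $c$;*

(ii) *$|\langle r(a),u_c\rangle-8|\le2^{-|c|}$ if $c\prec a$, and $|\langle r(a),u_c\rangle|\le2^{-|c|}$ otherwise.*

*Proof.* By Lemma 2.1(ii), each $D_K(V)$ has diameter at least $\rho$, so it has two slices at distance at least $\rho/2$. Iterating Lemma 2.1(i) and applying (iii), we obtain a $\tau_\beta$-continuous injection of $\{0,1\}^{\mathbb N}$ onto a set $Z\subset K$ whose points are at mutual distances at least $\rho/2$. On $Z$, the weak\* topology and $\tau_\beta$ agree and are compact and metrizable.

A separable subspace of $X^*$ is at distance less than $\rho/5$ from only countably many points of $Z$. So we can choose $z_\alpha\in Z$ $(\alpha<\omega_1)$, each at distance at least $\rho/5$ from the span of its predecessors. Removing countably many of them leaves a set $Z_0$ whose nonempty relatively open subsets are all uncountable.

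Let $W_1,\dots,W_k$ be such subsets. Pick $z_{\alpha_j}\in W_j$ with $\alpha_1>\alpha_j$ for $j\ge2$. Finite-dimensional subspaces of $X^*$ are weak\* closed, so there is $u\in X$ with $\|u\|\le6/\rho$ at which $z_{\alpha_1}$ equals $1$ and the other chosen points vanish. After the $W_j$ are made smaller, these values hold on all of them up to any prescribed error. The procedure can be repeated with each index in the role of $1$.

Apply it at every level of a dyadic scheme of open subsets of $Z_0$, with diameters tending to zero in a metric for $Z$. This gives a $\tau_\beta$-continuous map $r_0:\{0,1\}^{\mathbb N}\to Z$ and vectors $v_w$, indexed by binary words, such that $\|v_w\|\le6/\rho$ and

$$|\langle r_0(\xi),v_w\rangle-\mathbf 1_{\{w\prec\xi\}}|\le2^{-|w|}/8 .$$

Code each symbol $m\in\mathbb N$ by the block $0^m1$. Multiply $r_0$ by $48/\rho$ and $v_w$ by $\rho/6$. Then (ii) holds, and (i) follows from the uniform continuity of $r_0$. □

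*Proof of Theorem 3.1.* We may assume that all $K_\nu$ lie in $B_{X^*}$. If every $K_\nu$ has slices of arbitrarily small diameter, (S) gives the result at once. Otherwise Lemma 3.2 applies, and $X$ is infinite-dimensional. Put

$$\eta_0=\tfrac12,\quad \kappa_n=\frac{\eta_n^2}{512},\quad \eta_{n+1}=\frac{\kappa_n}{100},\quad L=2+\sup_a\|r(a)\|,\quad \theta=\frac1{4L}.$$

*Step 1: the convex function.* We construct a second tree. A node $s$ of level $n$ carries an *address* $c\in\mathbb N^n$, a node $\nu$ of the given tree, a nonempty open set $V\subset X$ and a functional $p\in X^*$. Set

$$C_s=p+D_{K_\nu}(V),\qquad R_s=R_c .$$

The root carries the empty address, the root of the given tree, $V=X$ and $p=0$. The children of $s$ are of two kinds.

- By Lemma 2.1(ii) and (S), choose a proper descendant $\mu$ of $\nu$ with $K_\mu\subset D_{K_\nu}(V)+\eta_nB_{X^*}$. One child carries the data $(c0,\mu,X,p)$.
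- Apply Lemma 3.1 to $D_{K_\nu}(V)$, with $\eta=\eta_n$ and with $\mathcal D$ the family of sets $D_{K_\nu}(V')$, where $V'$ is an $n$-refinement of $V$. This yields $V_i,p_i,y_i$. For every $i$ and every $m\ge1$ such that

$$\operatorname{osc}_{R_{cm}}(y_i)\le\theta\kappa_n/4, \tag{2}$$

  one child carries the data $(cm,\nu,V_i,p+p_i)$.

For each $i$, condition (2) holds for all large $m$, by Lemma 3.2(i).

The compact sets $\widehat C_s=C_s+2\eta_nB_{X^*}$ decrease along branches and lie in $2B_{X^*}$. For a branch $b$ with address $a(b)\in\mathbb N^{\mathbb N}$, define

$$Q_b=r(a(b))+\bigcap_{s\in b}\widehat C_s,\qquad h_b=\sigma_{Q_b},\qquad \varphi=\sup_b h_b .$$

These functions are convex and $L$-Lipschitz. By compactness, $h_b(x)=\langle r(a(b)),x\rangle+\lim_n\sigma_{C_{b|n}}(x)$.

Let $s$ have level $n$ and let $x\in X$. Every branch $b$ through $s$ satisfies

$$h_b(x)\le\sigma_{R_s}(x)+\sigma_{C_s}(x)+2\eta_n\|x\|. \tag{3}$$

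Choosing successive children by Lemma 3.1(i), we also find a branch $b'$ through $s$, with no symbol $0$ after level $n$, such that

$$h_{b'}(x)\ge\iota_{R_s}(x)+\sigma_{C_s}(x)-2\eta_n\|x\|. \tag{4}$$

In particular, for every $b$ through $s$,

$$h_{b'}(x)\ge h_b(x)-\operatorname{osc}_{R_s}(x)-4\eta_n\|x\|. \tag{5}$$

Call $b$ *$d$-optimal at $x$* if $h_b(x)>\varphi(x)-d$. We need three facts.

(a) A branch that is $d$-optimal at $x'$ is $(d+2L\|x-x'\|)$-optimal at $x$.

(b) For all $x$ and $d>0$, some $d$-optimal branch at $x$ has only finitely many zeros in its address.

(c) Suppose that some $d$-optimal branch at $x$ has an address beginning with $c$. Then so does every $d$-optimal branch at $x+du_c$.

Fact (a) is the Lipschitz property. For (b), apply (5) at a deep node of a $(d/2)$-optimal branch. For (c), note that $\iota_{Q_b}(u_c)\ge5$ if $c\prec a(b)$, and $\sigma_{Q_b}(u_c)\le3$ otherwise. Hence $\varphi(x+du_c)>\varphi(x)+4d$, while branches of the second kind have value at most $\varphi(x)+3d$ at that point.

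Let $U_s$ be the set of $x$ such that, for some $d>0$, all $d$-optimal branches at $x$ pass through $s$. By (a), $U_s$ is open.

*Step 2: for each $j\ge1$, the open set*

$$G_j=\bigcup_{\operatorname{level}(s)\ge j}\{x\in U_s:\operatorname{osc}_{C_s}(x)<1/j\}$$

*is dense.* Fix $x_0\in X$ and $d_0>0$, and let $s_0$ be the root. By (b), some $\theta d_0$-optimal branch at $x_0$ has no zero after a certain level $N$. We construct $x_n$, $d_n$ and successive nodes $s_n$ such that:

**(I$_n$)** every $d_n$-optimal branch at $x_n$ passes through $s_n$, and some $\theta d_n$-optimal branch at $x_n$ has no zero after level $N$.

Assume (I$_n$), and let $b$ be the branch in its second clause. Put $\delta=\theta^2d_n$ and $d_{n+1}=\delta\kappa_n/2$. Choose $l>n$ so large that $c=a(b)|l$ satisfies

$$\operatorname{osc}_{R_c}(x_n)+2^{1-l}\theta d_n+4\eta_l(\|x_n\|+d_n)<\theta d_{n+1}/4 . \tag{6}$$

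Set $x'=x_n+\theta d_nu_c$. By (a) and (c), every $\theta d_n$-optimal branch at $x'$ passes through $s_n$ and has an address beginning with $c$. Let $m$ be the $(n+1)$-st symbol of $c$.

Choose a $(d_{n+1}/2)$-optimal branch $b_1$ at $x'$, and let $s_{n+1}$ be its node of level $n+1$. If $m\ge1$, let $y$ be the vector $y_i$ belonging to this child of $s_n$. If $m=0$, let $y=0$. Put $x_{n+1}=x'+\delta y$. Then

$$\|x_{n+1}-x_n\|\le d_n/2,\qquad d_{n+1}\le d_n/2 .$$

Let $b_2$ be $d_{n+1}$-optimal at $x_{n+1}$. Since $d_{n+1}+2L\delta\le\theta d_n$, it is $\theta d_n$-optimal at $x'$. So it passes through $s_n$, and $c\prec a(b_2)$.

Suppose that $b_2$ misses $s_{n+1}$. Then $m\ge1$, and Lemma 3.1(ii) together with (2) gives

$$\iota_{Q_{b_1}}(y)-\sigma_{Q_{b_2}}(y)\ge\kappa_n-4\eta_{n+1}-\theta\kappa_n/4\ge3\kappa_n/4 .$$

It follows that

$$h_{b_1}(x_{n+1})-h_{b_2}(x_{n+1})>-d_{n+1}/2+3\delta\kappa_n/4=d_{n+1},$$

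which contradicts the optimality of $b_2$. This proves the first clause of (I$_{n+1}$).

For the second clause, take $b_2$ to be $(\theta d_{n+1}/4)$-optimal at $x_{n+1}$, and apply (5) at its node of level $l$. By Lemma 3.2(ii) and (2),

$$\operatorname{osc}_{R_c}(x_{n+1})\le\operatorname{osc}_{R_c}(x_n)+2^{1-l}\theta d_n+\theta d_{n+1}/2 .$$

By (6), the resulting branch is $\theta d_{n+1}$-optimal at $x_{n+1}$. Its address is $c$ followed by nonzero symbols, so it has no zero after level $N$. This completes the induction.

The points $x_n\in U_{s_n}$ converge and stay in $x_0+d_0B_X$. The branch $(s_n)$ has no zero after level $N$, so $(C_{s_n})$ shrinks, by Lemma 2.1(iii). Therefore $\operatorname{osc}_{C_{s_n}}(x_n)\to0$, and $x_n\in G_j$ for large $n$.

*Step 3: the union $H_j$ of the sets $U_s$, over all $s$ whose address has a zero after level $j$, is dense.* Fix $x$ and $d>0$. By (b), take a $(d/2)$-optimal branch $b$ at $x$ with finitely many zeros. Both $(R_{b|n})$ and $(\widehat C_{b|n})$ shrink. Hence, for some $n>j$, every branch through $b|n$ is $d$-optimal at $x$.

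One of these branches has an address beginning with $c=(a(b)|n)0$. By (c) and (a), at every point near $x+du_c$ all $(d/2)$-optimal branches have addresses beginning with $c$. By Step 2, such points can be found in $G_{n+1}$, and they then belong to $H_j$.

*Step 4: conclusion.* Since $X$ is β-Asplund, $\varphi$ is β-differentiable at some $x\in\bigcap_j(G_j\cap H_j)$. The nodes $s$ with $x\in U_s$ form a branch $(s_n)$, and its address has infinitely many zeros. Because the sets $\widehat C_{s_n}$ decrease and $x\in\bigcap_jG_j$, we have $\operatorname{osc}_{C_{s_n}}(x)\to0$.

The value $\varphi(x)$ is the supremum of $h_b(x)$ over the branches through $s_n$. Apply (3) at $x$ and (4) at $x\pm tv$, with $t>0$. This gives

$$\begin{aligned}\varphi(x+tv)+\varphi(x-tv)-2\varphi(x)\ge{}& t\operatorname{osc}_{C_{s_n}}(v)-t\operatorname{osc}_{R_{s_n}}(v)-2\operatorname{osc}_{C_{s_n}}(x)\\&-2\operatorname{osc}_{R_{s_n}}(x)-8\eta_n(\|x\|+t\|v\|).\end{aligned}$$

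Take the supremum over $v\in B\in\beta$, divide by $t$, and let $n\to\infty$ and then $t\downarrow0$. We find that $(C_{s_n})$ shrinks.

Immediately after each zero, $C_{s_n}$ is a translate of some $K_\nu$, and these nodes $\nu$ descend strictly in the given tree. They determine the required branch. □

**COROLLARY 3.1.** *Let $X$ be β-Asplund and let $(A_\nu)$ be any nested family. There are a branch $(\nu_n)$ and $x^*\in\bigcap_nA_{\nu_n}$ with the following property. For every $\tau_\beta$-neighborhood $W$ of $x^*$ there is $n$ such that $W\cap A_\mu\ne\emptyset$ for all descendants $\mu$ of $\nu_n$.*

*Proof.* By compactness and Zorn's lemma, there is a minimal nested family $(K_\nu)$ with $K_\nu\subset A_\nu$. It satisfies (S). Indeed, suppose that a slice $\{z\in K_\nu:\langle z,y\rangle>a\}$ contained no set $K_\mu$ with $\mu$ a descendant of $\nu$. Intersecting the sets at $\nu$ and its descendants with $\{\langle\cdot,y\rangle\le a\}$ would then give a smaller nested family.

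Take the branch given by Theorem 3.1, and let $x^*$ be the point of $\bigcap_nK_{\nu_n}$. Each $W$ contains $K_{\nu_n}$ for large $n$, and the assertion follows. □

*Remark 3.1.* Sections 4 and 5 use the hypothesis on $X$ only through Corollary 3.1. In the Gâteaux case, its conclusion passes to any closed subspace $Y$. To see this, lift a nested family in $B_{Y^*}$ to its full preimage in $B_{X^*}$, and restrict the resulting $x^*$ to $Y$. The results below therefore also hold on closed subspaces of weak Asplund spaces.

## 4. Sum Rules, Error Bounds and Implicit Multifunctions

As in [3], we work with a complete family of perturbations. Ours are merely convex, and Corollary 3.1 takes the place of their smoothness.

**THEOREM 4.1.** *If $X$ is β-Asplund, then $\partial_\beta$ is a presubdifferential on $X$. In particular, the Dini–Hadamard subdifferential is a presubdifferential on every weak Asplund space.*

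*Proof.* Let $f,g,x_0$ be as in (C). Choose $r>0$ such that $x_0$ minimizes $f+g$ on $M=x_0+rB_X$, and let $\Omega$ be the open ball of radius $2r$ around $x_0$.

Let $\mathcal G$ be the set of bounded convex functions on $\Omega$, with the uniform distance. Each $k\in\mathcal G$ is subdifferentiable on $\Omega$ and Lipschitz on $M$. Put $m(k)=\inf_M(f+k)$. For $\delta>0$, let $P(k,\delta)$ be the set of $(z,z^*)\in M\times X^*$ such that

$$(f+k)(z)\le m(k)+\delta,\qquad k\ge k(z)+\langle z^*,\cdot-z\rangle-\delta\ \text{ on }\Omega .$$

This set is nonempty and bounded. Call $(k',\delta')$ *subordinate* to $(k,\delta)$ if $\|k'-k\|_\infty+\delta'\le\delta/2$. In that case $P(k',\delta')\subset P(k,\delta)$.

If $z_0\in M$ and $(f+k)(z_0)\le m(k)+\gamma^2$, then

$$(z,z^*)\in P(k+\gamma\|\cdot-z_0\|,\gamma^2)\ \Longrightarrow\ \|z-z_0\|\le2\gamma . \tag{7}$$

Fix a small $\gamma>0$ and form a tree with root $(g+\gamma\|\cdot-x_0\|,\gamma^2)$. The children of a node $(k,\delta)$ of level $n$ are the subordinate pairs $(k',\delta')$ for which the projection of $P(k',\delta')$ to $X$ has diameter at most $2^{-n}$. By (7):

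**(∗)** if $\tilde k\in\mathcal G$, $\|\tilde k-k\|_\infty<\delta/2$ and $\tilde\delta>0$, then some child of $(k,\delta)$ is also subordinate to $(\tilde k,\tilde\delta)$.

Let $A_{(k,\delta)}$ be the closed convex hull of the projection of $P(k,\delta)$ to $X^*$. Corollary 3.1 gives a branch $(k_n,\delta_n)$ and a functional $x^*$.

The functions $k_n$ converge uniformly to some $k\in\mathcal G$, and

$$\|k-k_n\|_\infty\le\sum_{j\ge n}(\delta_j/2-\delta_{j+1})<\delta_n/2 .$$

The projections of $P(k_n,\delta_n)$ to $X$ converge to a point $\bar x$. By lower semicontinuity, $(f+k)(\bar x)=m(k)$.

The conditions at the root give $\|\bar x-x_0\|\le2\gamma$ and $|f(\bar x)-f(x_0)|=O(\gamma)$. They also give $g\ge g(x_0)+\langle x^*,\cdot-x_0\rangle-O(\gamma)$ on $\Omega$. By the Brøndsted–Rockafellar theorem, $x^*$ is within $O(\sqrt\gamma)$ of a subgradient of $g$ at a point within $O(\sqrt\gamma)$ of $x_0$. It remains to prove that $-x^*\in\partial_\beta f(\bar x)$.

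Fix $B\in\beta$ and $\varepsilon>0$. The sets $A_\nu$ are uniformly bounded. So there are $n$ and $\delta>0$ such that, for every child $\mu$ of $(k_n,\delta_n)$, some $y^*\in A_\mu$ satisfies

$$\langle y^*-x^*,v\rangle<\varepsilon/2\quad\text{for all } v\in B+\delta B_X . \tag{8}$$

Suppose that for arbitrarily small $t>0$ there is $v\in B+\delta B_X$ with

$$f(w)<f(\bar x)-ta,\qquad\text{where } w=\bar x+tv,\quad a=\langle x^*,v\rangle+\varepsilon .$$

For small $t$ we have $w\in M$. Put

$$\ell=k(\bar x)+ta,\qquad \chi=m(k)-f(w)-\ell>0,\qquad \Delta=k(w)-\ell\ge\chi .$$

Since $\Delta=O(t)$, we may fix $t$ and $v$ with $\Delta+\|k-k_n\|_\infty<\delta_n/2$.

Let $\tilde k$ be the supremum of the continuous affine functions $h$ such that $h\le k$ on $\Omega$ and $h(w)\le\ell$. Then $k-\Delta\le\tilde k\le k$ and $m(\tilde k)\le m(k)-\chi$.

Let $\tilde\delta<\chi/2$ and $(z,z^*)\in P(\tilde k,\tilde\delta)$. Then $k(z)-\tilde k(z)\ge\chi/2$. The function $h=\tilde k(z)+\langle z^*,\cdot-z\rangle-\tilde\delta$ lies below $\tilde k$, so $\zeta:=\ell-h(w)\ge0$.

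Let $h_1$ be a continuous affine support of $k$ at $z$, and put $\lambda=\zeta/(\zeta+\Delta)$. The function $(1-\lambda)h+\lambda h_1$ lies below $k$ and is at most $\ell$ at $w$. So it lies below $\tilde k$, and evaluation at $z$ gives $\lambda\chi/2\le\tilde\delta$. For small $\tilde\delta$ this forces $\zeta\le t\varepsilon/4$, uniformly in $(z,z^*)$. Consequently

$$t\langle z^*,v\rangle=h(w)-h(\bar x)\ge ta-\zeta\ge t\big(\langle x^*,v\rangle+3\varepsilon/4\big).$$

By (∗), some child $\mu$ of $(k_n,\delta_n)$ then satisfies $\iota_{A_\mu}(v)\ge\langle x^*,v\rangle+3\varepsilon/4$. This contradicts (8). □

The results of [13] on presubdifferentials now apply. We state two of them and include the short deductions.

**COROLLARY 4.1.** *Let $X$ be β-Asplund and $m>0$.*

(i) *Let $f$ be lower semicontinuous, $r\in(0,\infty]$ and $f(\bar x)<mr$. Suppose that $\|x^*\|\ge m$ whenever $\|x-\bar x\|<r$, $f(x)>0$ and $x^*\in\partial_\beta f(x)$. Then (1) holds at $\bar x$.*

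(ii) *Let $P$ be a metric space and let $f:X\times P\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous in $x$. Suppose that $f(\bar x,\bar p)\le0$ and that $f(\bar x,\cdot)$ is upper semicontinuous at $\bar p$. Suppose also that $\|x^*\|\ge m$ whenever $(x,p)$ is near $(\bar x,\bar p)$, $f(x,p)>0$ and $x^*\in\partial_\beta f(\cdot,p)(x)$. Then, for all $(x,p)$ near $(\bar x,\bar p)$, the set $S(p)=\{z:f(z,p)\le0\}$ is nonempty and*

$$d(x,S(p))\le m^{-1}[f(x,p)]_+ .$$

*Proof.* (i) Otherwise $f(\bar x)>0$, and there is $m'\in(0,m)$ with $f(\bar x)/m'<\min\{r,d(\bar x,S)\}$. Ekeland's principle gives a minimizer $z$ of $[f]_++m'\|\cdot-z\|$ with $\|z-\bar x\|\le f(\bar x)/m'$. Since $f>0$ near $z$, condition (C) produces a nearby subgradient of $f$ of norm less than $m$, a contradiction.

(ii) Choose $r>0$ and a neighborhood $W$ of $\bar p$ such that, for $p\in W$, we have $f(\bar x,p)<mr$ and the subgradient condition holds for $\|x-\bar x\|<3r$. By (i), $d(\bar x,S(p))<r$. Let $\|x-\bar x\|<r$. If $f(x,p)<2mr$, apply (i) at $x$ with radius $2r$. Otherwise $d(x,S(p))<2r\le f(x,p)/m$. □

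Ioffe's reduction to finite-dimensional subspaces [8] removes the convexity assumption from (C), at the price of a weak\* neighborhood.

**COROLLARY 4.2.** *Let $X$ be β-Asplund, and let $f_1,\dots,f_k$ be lower semicontinuous functions whose sum has a finite local minimum at $x_0$. For every $\varepsilon>0$ and every weak\* neighborhood $W$ of $0$, there are $x_i$ and $x_i^*\in\partial_\beta f_i(x_i)$ such that*

$$\|x_i-x_0\|<\varepsilon,\qquad |f_i(x_i)-f_i(x_0)|<\varepsilon,\qquad x_1^*+\dots+x_k^*\in W .$$

*Proof.* Choose a finite-dimensional subspace $E\ni x_0$ and $\gamma>0$ such that $\|x^*|_E\|<(k+1)\gamma$ implies $x^*\in W$. In finite dimensions the assertion is known for Fréchet subgradients [2]. It gives points $z_i\in E$ satisfying the first two inequalities, and Fréchet subgradients $e_i^*$ of $f_i|_E$ at $z_i$ with $\|\sum e_i^*\|<\gamma$. Extend each $e_i^*$ to $X$.

Fix $i$ and put $h=f_i-e_i^*+\frac\gamma3\|\cdot-z_i\|$. On a small closed ball $M$ around $z_i$, the function $h$ is bounded below, and $z_i$ is its only minimizer on $M\cap E$. Ekeland's principle gives points $w_j$ that minimize $h+jd(\cdot,E)+\frac\gamma3\|\cdot-w_j\|$ on $M$ and satisfy $h(w_j)+jd(w_j,E)\le h(z_i)$.

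By compactness of $M\cap E$ and lower semicontinuity, $w_j\to z_i$ and $f_i(w_j)\to f_i(z_i)$. Apply (C) at $w_j$ for a large $j$. Subgradients of $d(\cdot,E)$ vanish on $E$, so we obtain $x_i$ and $x_i^*\in\partial_\beta f_i(x_i)$ that satisfy the first two inequalities and $\|(x_i^*-e_i^*)|_E\|<\gamma$. Summing over $i$ finishes the proof. □

*Remark 4.1.* A hypothesis on convex functions cannot be avoided. If $\partial_\beta$ is a presubdifferential and $g$ is continuous and convex, then $\partial_\beta(-g)$ is nonempty on a dense set, and $g$ is β-differentiable there. Theorem 4.1 asks for a residual set in place of this dense one.

## 5. Differentiability of Lipschitz Functions

**THEOREM 5.1.** *Let $X$ be β-Asplund and let $f$ be a real Lipschitz function on an open set $\Omega\subset X$. If $[y_0,y_1]\subset\Omega$ and $\alpha<f(y_1)-f(y_0)$, then $f$ is β-differentiable at some $x\in\Omega$ with*

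$$\langle f'(x),y_1-y_0\rangle>\alpha .$$

*In particular, every locally Lipschitz real function on an open subset of a weak Asplund space is Gâteaux differentiable on a dense set.*

The use of converging directions, controlled difference quotients and a maximal inequality comes from Preiss [16], and the use of slices of the set of derivatives from Lindenstrauss and Preiss [11]. We arrange all the possible choices in a tree and let Corollary 3.1 choose among them.

We may assume that $f$ is defined and 1-Lipschitz on all of $X$. Write

$$q(z,u,t)=\frac{f(z+tu)-f(z)}t,\qquad f'(z;u)=\lim_{t\to0}q(z,u,t).$$

For a finite-dimensional subspace $E$, let $f'_E(z)$ be the derivative at $0$ of $f(z+\cdot)|_E$, when it exists. For $D\subset X$, put

$$K(D)=\bigcap_E\overline{\operatorname{co}}\{z^*\in B_{X^*}:z^*|_E=f'_E(z)\text{ for some }z\in D\}.$$

The sets in this intersection decrease as $E$ grows. By compactness,

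$$\sigma_{K(D)}(u)=\inf_{E\ni u}\ \sup\{f'_E(z)u:z\in D,\ f'_E(z)\text{ exists}\}, \tag{9}$$

where both sides are $-\infty$ if $K(D)=\emptyset$. The theorems of Rademacher and Fubini give $\sigma_{K(\Omega)}(y_1-y_0)\ge f(y_1)-f(y_0)$.

Consider vectors $x_k,e_k$ and positive numbers $\eta_k,\rho_k,r_k$ $(1\le k\le n)$ such that $a_k=f'(x_k;e_k)$ exists. Put $c_k=10^{-5}2^{-k}\eta_k$, $D_0=\Omega$ and

$$D_k=\Big\{z\in D_{k-1}:\|z-x_k\|<r_k,\ \sup_{0<|t|\le\rho_k}|q(z,e_k,t)-a_k|<\eta_k\Big\},\qquad \Phi_k=\sigma_{K(D_k)} .$$

These data form a *chain of length $n$* if, for all $k$:

- **(P1)** $\|e_k-e_{k-1}\|+\eta_k\le c_{k-1}$ when $k\ge2$;
- **(P2)** $x_k\in D_k$, $\overline{D_k}\subset D_{k-1}$ and $r_k\le2^{-k}$;
- **(P3)** $|a_k-\Phi_{k-1}(e_k)|\le c_k$.

By (P1), $\|u-e_n\|\le c_n$ implies $\|u-e_k\|\le c_k$ for all $k\le n$.

**LEMMA 5.1.** *Every chain of length $n$ has the following properties.*

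(i) *Let $x\in D_n$, $\|e-e_n\|\le c_n$ and $f'(x;e)=a$, with $|a-a_n|\le3c_n$. There is $T_0>0$ such that, whenever*

$$0<T<T_0,\quad \|u-e_n\|\le c_n,\quad b>\Phi_n(u),\quad |b-a_n|\le5c_n,\quad d\big(p,\,x+[-2T,2T]e\big)<c_nT,$$

*the function $g(\tau)=f(p+\tau u)-f(p)-b\tau$ satisfies $g(T)\le\frac1{100}\sup_{[-T,2T]}|g|$.*

(ii) $\Phi_n(e_n)\ge a_n-c_n$.

*Proof.* We argue by induction on $n$. For $k<n$, assertion (ii), (P3) and $\Phi_k\le\Phi_{k-1}$ give $|\Phi_k(e_k)-a_k|\le c_k$. Since $\Phi_k$ is 1-Lipschitz, (P1) and (P3) give $|a_{k+1}-a_k|\le2c_k$. Hence

$$|a_n-a_k|\le3c_k\qquad(k\le n). \tag{10}$$

(i) Choose $\rho>0$ such that $|f(x+te)-f(x)-at|\le c_n|t|$ for $|t|\le4\rho$. Let $T<\rho$ and $z=p+\tau u$ with $0\le\tau\le T$. Then $z$ is within $3c_nT$ of a point $x+t_0e$ with $|t_0|\le3T$. For $T\le|t|\le\rho$, it follows that $|q(z,e,t)-a|\le13c_n$, and so

$$|q(z,e_k,t)-a_k|\le20c_k\qquad(k\le n).$$

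For $|t|\ge\rho$, we have $|q(z,e_k,t)-q(x,e_k,t)|\le2\|z-x\|/\rho$.

The point $x$ satisfies the inequalities defining each $D_k$ strictly. So we can fix $T_0$ such that, for $T<T_0$, all these points $z$ lie in $\Omega$, and $z\in D_{k-1}\setminus D_k$ implies $|q(z,e_k,t)-a_k|>\eta_k-c_k$ for some $0<|t|<T$. Since $\|u-e_k\|\le c_k$ and $|b-a_k|\le8c_k$, we obtain

$$p+\tau u\in D_{k-1}\setminus D_k\ \Longrightarrow\ |g(\tau+t)-g(\tau)|\ge\eta_k|t|/2\ \text{ for some }0<|t|<T. \tag{11}$$

By (9), choose $E\ni u$ such that, wherever $f'_E$ exists, $f'_E(z)u<b$ on $D_n$ and

$$f'_E(z)u\le\Phi_{k-1}(u)+c_k\le b+11c_k\quad\text{on } D_{k-1}\qquad(k\le n).$$

The hypothesis on $p$ is open and the conclusion is closed. By the theorems of Rademacher and Fubini, we may therefore move $p$ slightly within $p+E$ and assume that $f'_E(p+\tau u)$ exists for almost all $\tau$. We may also assume $g(T)\ge0$. Put

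$$J_k=\{\tau\in[0,T]:p+\tau u\in D_{k-1}\setminus D_k\},\qquad M=\sup_{[-T,2T]}|g|,\qquad I=\int_0^T(g')_+ .$$

Then $g(T)\le I\le\sum_k11c_k|J_k|$ and $\int_0^T|g'|\le2I$.

The number $t$ in (11) satisfies $|t|\le4M/\eta_k$. So, outside a set of measure $8M/\eta_k$, every point of $J_k$ lies in a subinterval of $[0,T]$ on which $|g'|$ has mean at least $\eta_k/2$. The Hardy–Littlewood weak type inequality, with constant $3$, gives $|J_k|\le12(M+I)/\eta_k$. Thus $I\le132\cdot10^{-5}(M+I)$, and so $I\le M/100$.

(ii) Otherwise (i) applies with $x=p=x_n$, $e=u=e_n$ and $b=a_n-c_n$. But then $g(\tau)=c_n\tau+o(\tau)$, which contradicts (i) for small $T$. □

**LEMMA 5.2.** *Let a chain of length $n-1$ be given, and let $\|e-e_{n-1}\|<c_{n-1}$. If $n=1$, let $e$ be arbitrary. For all small $\eta>0$, the chain extends to one of length $n$ with $e_n=e$, $\eta_n=\eta$ and*

$$\iota_{K(D_n)}(e)\ge\Phi_{n-1}(e)-2\eta .$$

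*Proof.* Condition (P1) holds for small $\eta$. The value $\Phi_{n-1}(e)$ is finite, so (9) provides $x_n\in D_{n-1}$ satisfying (P3). Inequality (10) then holds, since its proof did not use (P2) at level $n$. Choose $\rho_n$ such that $|q(x_n,e,t)-a_n|\le\eta/2$ for $0<|t|\le\rho_n$. Then $x_n\in D_n$.

Let $z\in\overline{D_n}$ and $k<n$. For $0<|t|\le\rho_n$, we have $|q(z,e_k,t)-a_k|\le\eta+4c_k\le5c_k$. For $|t|\ge\rho_n$, the quotients at $z$ and at $x_n$ differ by at most $2r_n/\rho_n$. Hence (P2) holds if $r_n$ is small.

Finally, every $z^*\in K(D_n)$ satisfies $|\langle z^*,e\rangle-a_n|\le\eta$. With (P3), this gives the stated estimate. □

*Proof of Theorem 5.1.* By Lemma 5.2, there is a chain of length one with $e_1=y_1-y_0$ and $\iota_{K(D_1)}(e_1)>\alpha$. Its extensions form a tree. By Lemma 5.1(ii), the sets $K(D_n)$ form a nested family on it. Take the branch and the functional $x^*$ given by Corollary 3.1. Then $\langle x^*,y_1-y_0\rangle>\alpha$.

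Along this branch, $x_n\to x\in\bigcap_nD_n$, $e_n\to e$ and $a_n\to a$, with $\|e-e_n\|\le c_n$ and $|a-a_n|\le3c_n$. The definition of $D_n$ gives $f'(x;e)=a=\langle x^*,e\rangle$. We show that $x^*$ is the β-derivative of $f$ at $x$.

Let $B$ be the balanced hull of a member of β contained in $B_X$, and let $0<\varepsilon<1$. Put $s_n=\eta_{n+1}/2$. We claim that, for all large $n$,

$$\Phi_n(e+s_nv)<\langle x^*,e+s_nv\rangle+\varepsilon s_n\qquad(v\in B). \tag{12}$$

By (P1), $\|e+s_nv-e_n\|<c_n$. So Lemma 5.2 extends the chain of length $n$ in the direction $e+s_nv$, with $\eta$ as small as we wish. If $n$ is large, independently of $v$ and $\eta$, the set attached to this extension contains a functional $y^*$ with $\sup_B|y^*-x^*|<\varepsilon/2$. Since $y^*\in K(D_n)$,

$$\Phi_n(e+s_nv)-2\eta\le\langle y^*,e+s_nv\rangle\le\Phi_n(e)+s_n\big(\langle x^*,v\rangle+\varepsilon/2\big).$$

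Moreover, $\Phi_n(e)\le a+5c_{n+1}$ by (P3), and $c_{n+1}/s_n\to0$. This proves (12).

Set $F(w)=f(x+w)-f(x)-\langle x^*,w\rangle$. This function is 2-Lipschitz and satisfies $F(te)=o(t)$. Hence

$$\omega:=\sup_{\lambda>0}\ \limsup_{h\downarrow0}\ \sup\{|F(te+hv)|/h:\ |t|\le\lambda h,\ v\in B\}\le2 .$$

Fix $\lambda>0$, and then fix $n$ such that (12) holds and $s=s_n\le1/\lambda$. For small $h>0$, $|t|\le\lambda h$ and $v\in B$, apply Lemma 5.1(i) with $T=h/s$ and $b=\langle x^*,u\rangle+\varepsilon s$ to each of the pairs

$$(p,u)=\big(x+(t-T)e,\ e+sv\big),\qquad (p,u)=\big(x+te+hv,\ e-sv\big).$$

Its hypotheses follow from (12), $|t|\le T$ and $s\le c_n/2$. In both cases

$$g(\tau)=F(p-x+\tau u)-F(p-x)-\varepsilon s\tau .$$

For $\tau\in[-T,2T]$, the vector $p-x+\tau u$ has the form $t'e+2hv'$ with $|t'|\le3h/s$ and $v'\in B$. Therefore $\sup_{[-T,2T]}|g|\le(4\omega+2\varepsilon)h+o(h)$.

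In the first case $g(T)=F(te+hv)-\varepsilon h+o(h)$, and in the second $g(T)=-F(te+hv)-\varepsilon h+o(h)$. All the remainders are uniform in $t$ and $v$. The lemma thus gives

$$|F(te+hv)|\le\varepsilon h+\frac{(4\omega+2\varepsilon)h}{100}+o(h).$$

Since $\lambda$ and $\varepsilon$ were arbitrary, $\omega\le\omega/25$, and so $\omega=0$. Taking $t=0$ shows that $F(hv)/h\to0$ uniformly for $v\in B$. Thus $f$ is β-differentiable at $x$, with derivative $x^*$.

The density assertion follows by taking $\Omega$ to be an arbitrarily small ball. □
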